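\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\med}{\bar{\varepsilon}}

\title{Log-Free Regret in Non-Stationary Infinite-Armed Bandits\\ with an Unknown Reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite-armed bandits in which arms draw their initial mean rewards from a reservoir and are then modified by an adaptive adversary. The best known regret bounds \citep{sukkim25} adapt to the amount of non-stationarity. However, they need a reservoir with a polynomial tail of known exponent $\beta$, they need the horizon $T$, and they lose a factor $\log^3 T$.

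We first show that a greedy algorithm with no inputs attains the minimax regret, in terms of the number and total size of rotting changes, up to an absolute constant. The upper bounds hold for arbitrary reservoirs, in expectation and with high probability. We match them with lower bounds for each individual reservoir, whenever the regret per round is below the median gap of a fresh arm.

We next give a multiscale elimination algorithm which attains the known rate in terms of significant shifts for all $\beta$ at once, with $\log^2 T$ in place of $\log^3 T$.
\end{abstract}

\section{Introduction}

In an infinite-armed bandit, an agent chooses at each round between replaying a known arm and drawing a new one from a \emph{reservoir} \citep{berry97,wang08,bonald13,carpentier15}. The model suits catalogues that are too large to explore. Since items often wear out with use, recent works also let an adversary change the mean reward of an arm after each pull \citep{kim22,kim24,sukkim25}.

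To our knowledge, the strongest result for this problem is Corollary~5 of \citet{sukkim25}. Suppose a fresh arm is $x$-optimal with probability at least of order $x^\beta$. Then, with probability $1-1/T$, their algorithm has regret of order at most
\begin{equation}\label{eq:old}
\log^3(T)\cdot\Big((\tilde L+1)^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}}\wedge\big(V_R^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}+T^{\frac\beta{\beta+1}}\big)\Big),
\end{equation}
where the power of the logarithm is the one given by their proof. Here $V_R$ is the total decrease in mean rewards, and $\tilde L$ counts \emph{significant shifts}, a refinement of the number $L_R$ of decreases. The algorithm is not told $\tilde L$ or $V_R$, but it is told $T$ and $\beta$. Knowing $\beta$ is a serious requirement, because $\beta$ describes the rarest arms and a wrong value changes the number of sampled arms by a power of $T$.

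This work shows that no such knowledge is needed and that the logarithms can be removed. One algorithm satisfies, for all $\beta>0$, $T\ge1$ and $u\ge1$, with probability at least $1-3e^{-u}$,
\begin{equation}\label{eq:new}
\R_T=O\Big(u^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}}+\big(L_R^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}}\wedge V_R^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}\big)\Big),
\end{equation}
and each term is necessary. In fact, \eqref{eq:new} is a special case of a bound which assumes nothing about the reservoir.

\subsection{More on Related Works}

Infinite-armed rotting bandits were introduced by \citet{kim22}. \citet{kim24} prove lower bounds with the exponents in \eqref{eq:old} for reservoirs with polynomial tails. They match these up to logarithms when $\beta\ge1$ and the non-stationarity is known. Both works allow sub-Gaussian noise, whereas we follow \citet{sukkim25} in taking rewards in $[0,1]$.

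For stationary rewards and a known reservoir, asymptotically exact constants are available \citep{berry97,bonald13,chan18}. There are also stationary results for unknown reservoirs. \citet{david14,david15} treat noiseless rewards. \citet{roy17} obtain constant-factor guarantees in a streaming Bernoulli variant, under conditions on the family of priors. \citet{chan18} propose tuning a rejection threshold by the accumulated loss, and analyze an idealized version in which an arm's mean is revealed at its first loss. None of these analyses covers adversarial changes.

Our first algorithm combines the one-failure strategy of \citet{berry97} with greedy selection. Greedy rules for many stationary arms were analyzed by \citet{bayati20}; see also \citet{overman26}. We use the observation of \citet{bayati20} that, by a ruin estimate, a good Bernoulli arm has a constant chance of never looking bad.

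When the optimal mean is unknown, adapting to the proportion of optimal arms is in general impossible \citep{zhu20,deheide21,ji26}. When it is known, the agent can observe its own regret. \citet{zhu20} use this to balance several subroutines and \citet{sukkim25} use it to trigger restarts. We rely on it as well.

\subsection{Contributions}

\begin{itemize}
\item We give an anytime algorithm with no inputs whose regret bound has no logarithmic factors and holds for every reservoir (Theorem~\ref{thm:greedy} and Corollary~\ref{cor:greedy}). The bound charges only for good arms which the adversary has made bad on average.
\item We prove lower bounds for each fixed reservoir, in expectation and in probability (Theorems~\ref{thm:lower} and~\ref{thm:tail}). Outside a degenerate regime, they determine the minimax regret up to absolute constants (Corollary~\ref{cor:minimax}).
\item We give a second algorithm which improves the whole of \eqref{eq:old}, including the significant shift term, without knowing $\beta$ (Corollary~\ref{cor:shifts}). This follows from a guarantee on every interval of rounds (Theorem~\ref{thm:interval}).
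\end{itemize}

\section{Setup}

\subsection{Non-Stationary Infinite-Armed Bandits}

Label the arms $1,2,\ldots$ in the order in which they are sampled. The \emph{gap} $\delta_t(a)\in[0,1]$ of arm $a$ at round $t$ is one minus its mean reward. Up to and including its first pull, arm $a$ has gap $\delta_0(a)$. These initial gaps are i.i.d.\ with an arbitrary distribution function
\[
F(x):=\P(\delta_0(a)\le x).
\]

At round $t$ the agent plays an arm $a_t$, old or new, and observes $Y_t\in[0,1]$ with $\E[Y_t\mid\mathcal H_t]=1-\delta_t(a_t)$. Here $\mathcal H_t$ is generated by all earlier rounds together with $a_t$ and $\delta_t(a_t)$. The adversary then chooses $\delta_{t+1}(a_t)$, and the other gaps stay fixed. The adversary sees the entire past, including the gaps of sampled arms, but not unsampled arms or future randomness. The regret is $\R_T:=\sum_{t=1}^T\delta_t(a_t)$.

Earlier works take the reservoir to be \emph{$\beta$-regular}, meaning $\kappa_1x^\beta\le F(x)\le\kappa_2x^\beta$ on $[0,1]$, or assume the first of these inequalities. We use this condition only to compare rates. Logarithms are natural, and $c,C$ denote positive absolute constants.

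\begin{rmk}[Failures]
As in \citet{agrawal12}, we round rewards by drawing $X_t\sim\mathrm{Bernoulli}(1-Y_t)$. Round $t$ is a \emph{failure} if $X_t=1$, and $\Lambda_T:=\sum_{t\le T}X_t$. Since $\E[X_t\mid\mathcal H_t]=\delta_t(a_t)$, we have $\E\Lambda_T=\E\R_T$.
\end{rmk}

\subsection{Non-Stationarity Measures}

The realized rotting count and variation of \citet{sukkim25} are
\[
L_R:=\sum_{t<T}\one\{\delta_{t+1}(a_t)>\delta_t(a_t)\},\qquad V_R:=\sum_{t<T}\big(\delta_{t+1}(a_t)-\delta_t(a_t)\big)_+ .
\]
Our main bound uses a smaller quantity.

\begin{defn}[Spoiled Arm]
Arm $a$ is \textbf{$\eps$-spoiled} by round $T$ if $\delta_0(a)\le\eps$ and $\sum_{s\le t:\,a_s=a}(\delta_s(a)-2\eps)>0$ for some $t\le T$. Let $S_T(\eps)$ be the number of such arms.
\end{defn}

The gap of a spoiled arm has at some point grown by more than $\eps$, so
\begin{equation}\label{eq:S}
S_T(\eps)\le L_R\wedge(V_R/\eps).
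\end{equation}

All our rates are expressed through the \emph{critical gap}, defined for $u\ge1$ and $L,V\ge0$ by
\begin{equation}\label{eq:crit}
\eps_u(L,V):=\min\big\{\eps>0:\ T\eps F(\eps)\ge u+(L\wedge V/\eps)\big\}.
\end{equation}
The minimum exists by right-continuity, and the inequality persists for all larger $\eps$. At the critical gap, the cost $T\eps$ of playing $\eps$-optimal arms balances the cost of finding more of them than the adversary can spoil. For regular reservoirs it reduces to
\[
\Psi_u^\kappa(L,V):=\Big(\frac u\kappa\Big)^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}}+\min\Big\{\Big(\frac L\kappa\Big)^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}},\ \Big(\frac V\kappa\Big)^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}\Big\}.
\]

\begin{fact}[Proof in Appendix~\ref{app:prelim}]\label{fact:crit}
The critical gap is nondecreasing in $u,L,V$ and is at least $u/T$. Moreover:
\begin{enumerate}
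\item[(i)] $\eps_{bu}(L,V)\le b\,\eps_u(L,V)$ for $b\ge1$, and $\eps_u(L,V)\le\eps_u(0,0)+\eps_1(L,V)$.
\item[(ii)] If $F(x)\ge\kappa_1x^\beta$ on $[0,1]$, then $T(\eps_u(L,V)\wedge1)\le2\Psi_u^{\kappa_1}(L,V)$.
\item[(iii)] If $F(x)\le\kappa_2x^\beta$ on $[0,1]$, then $T\eps_u(L,V)\ge\frac12\Psi_u^{\kappa_2}(L,V)$.
\end{enumerate}
\end{fact}

\section{Regret Lower Bounds}

Let $\med:=\inf\{x:F(x)>1/2\}$ be the median initial gap. Both bounds below use Bernoulli rewards and apply to agents who know $F,T,L,V$.

\begin{thm}\label{thm:lower}
For every $F$ and $0<\eps<\eps_1(L,V)\wedge\med$, there is an adversary with $L_R\le L$ and $V_R\le V$ against which every agent has $\E\R_T\ge\eps T/21$.
\end{thm}

\begin{thm}\label{thm:tail}
For every $F$, $u\ge1$ and $1/T\le\eps<\eps_u(0,0)\wedge\med$, every agent has $\P(\R_T>\eps T/64)\ge4^{-(u+1)}$ in the stationary environment.
\end{thm}

The proofs are in Appendix~\ref{app:lower}. The adversary of Theorem~\ref{thm:lower} rots a good arm only after $\lceil1/\eps\rceil$ pulls. This stops the agent from exhausting the adversary's budget with short trials, and it is why the constant does not depend on $F$. Some restriction like $\eps<\med$ is needed: if all fresh arms have gap $0$, then sampling a new arm every round has no regret against any adversary.

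\section{A Greedy Algorithm for Unknown Reservoirs and Non-Stationarity}

\subsection{Intuition for Counting Failures}

A subsample of $K$ arms typically contains one with gap $F^{-1}(1/K)$. If each arm costs a constant to test, the regret is about $K+TF^{-1}(1/K)$. \citet{sukkim25} choose $K$ from $\beta$ and restart when all $K$ arms have been eliminated.

\medskip\noindent\textbf{Key Challenges:} (a) Without $F$, the right $K$ cannot be computed, and an adversary who rots the best arms also corrupts estimates of $F$. (b) A test which keeps a good arm with high probability spends a logarithmic number of failures on each bad arm.

\subsection{Our Approach: Alternating Runs}

A \emph{run} of an arm consists of playing it until the next failure. Each completed run contributes exactly one to $\Lambda_T$, however long it lasts. Algorithm~\ref{alg:greedy} alternates between a run of a new arm and a run of the empirically best arm. Exploration and exploitation then always cost the same, which handles (a). For (b), we give up on keeping every good arm. It is enough that a constant fraction of them never look bad unless they are spoiled.

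\begin{algorithm}[h]
\caption{Alternating Greedy}\label{alg:greedy}
\textbf{Maintain}: the number of pulls $N(a)$ and of failures $f(a)$ of each arm $a$.\\
\For{$n=1,2,\ldots$}{
Sample arm $n$ and play it until a failure.\\
\textbf{Selection $n$:} choose $a\in\{1,\ldots,n\}$ minimizing the \emph{index} $f(a)/N(a)$.\\
Play $a$ until a failure.
}
\end{algorithm}

\subsection{Greedy Regret Upper Bound}

\begin{thm}\label{thm:greedy}
For every reservoir, every adversary and every $\eps>0$ with $F(\eps)>0$, Algorithm~\ref{alg:greedy} satisfies
\[
\E\R_T\le16\,\eps T+6\,\frac{\E S_T(\eps)+1}{F(\eps)}\qquad\text{for all }T.
\]
For each $u>0$, with probability at least $1-2e^{-u}$, it also satisfies
\[
\R_T\le26\,\eps T+12\,\frac{S_T(\eps)+u}{F(\eps)}\qquad\text{for all $T$ simultaneously.}
\]
\end{thm}

\begin{proof}[Proof (Outline)]
The full argument is in Appendix~\ref{app:greedy}. There are at most two failures per selection, so we count selections.

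\medskip\noindent\textbf{$\bullet$ The Selected Index is Small.} An arm selected $j$ times with index at most $8\eps$ has been pulled at least $j/(8\eps)$ times. So there are at most $8\eps T$ such selections.

\medskip\noindent\textbf{$\bullet$ The Selected Index is Large.} If selection $n$ has index above $8\eps$, then so do all of the first $n$ arms. We construct the noise so that arms are \emph{lucky} independently, each with probability at least $\frac58F(\eps)$, whatever the adversary does. A lucky arm has index above $8\eps$ only if it is spoiled. Hence $n$ is at most of order $(S_T(\eps)+1)/F(\eps)$.
\end{proof}

Since $\eps$ appears only in the analysis, we may optimize it. The next three results are also proved in Appendix~\ref{app:greedy}.

\begin{cor}\label{cor:greedy}
Algorithm~\ref{alg:greedy} satisfies $\E\R_T\le22\,T\eps_1(\E L_R,\E V_R)$. For each $u\ge1$, with probability at least $1-3e^{-u}$,
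\[
\R_T\le100\,T\eps_u(L_R,V_R).
\]
If $F(x)\ge\kappa_1x^\beta$ on $[0,1]$, these give $\E\R_T\le44\,\Psi_1^{\kappa_1}(\E L_R,\E V_R)$ and $\R_T\le200\,\Psi_u^{\kappa_1}(L_R,V_R)$, which is \eqref{eq:new}.
\end{cor}

\begin{cor}[Minimax Regret]\label{cor:minimax}
Fix $F,T,L,V$, and consider all environments with reservoir $F$ whose adversary keeps $L_R\le L$ and $V_R\le V$. Let $\mathcal R$ be the minimax expected regret. Let $\mathcal B$ be the infimum of the regret bounds that an agent can guarantee with probability $1-1/T$. Then
\[
\tfrac1{21}\,T\big(\eps_1(L,V)\wedge\med\big)\le\mathcal R\le22\,T\big(\eps_1(L,V)\wedge1\big),
\]
and, if $T\ge100$ and $T\med>1$,
\[
c\,T\big(\eps_{\log T}(L,V)\wedge\med\big)\le\mathcal B\le200\,T\big(\eps_{\log T}(L,V)\wedge1\big).
\]
Algorithm~\ref{alg:greedy} attains both upper bounds.
\end{cor}

The two sides agree up to an absolute constant whenever the critical gap is at most $\med$. A $\beta$-regular reservoir has $\med\ge(2\kappa_2)^{-1/\beta}$, so there they agree for all $L,V$, up to a constant depending on $\beta$ and $\kappa_2$. In particular, at the confidence level of \eqref{eq:old}, the correct logarithmic factor is $(\log T)^{1/(\beta+1)}$, and it multiplies only the stationary term.

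With a fixed budget of changes, the constant can be made small.

\begin{prop}\label{prop:four}
Suppose $L_R\le L$ almost surely for an integer $L$, and let $\zeta$ solve $\int_0^\zeta F(x)\,dx=(L+1)/T$. Then Algorithm~\ref{alg:greedy} has $\E\R_T\le4\zeta T$. For the uniform reservoir, $\E\R_T\le4\sqrt{2(L+1)T}$.
\end{prop}

For comparison, with $L=0$, Bernoulli rewards and the uniform reservoir, every agent has expected regret at least $(1-o(1))\sqrt{2T}$ \citep{berry97}.

\section{Tracking Significant Shifts without Knowing $\beta$}

\subsection{Recalling Significant Shifts}

Let $n_s$ be the number of arms sampled before round $s$. Then $n_s+k$ is the $k$-th arm sampled from round $s$ onward. We restate Definition~3 of \citet{sukkim25}, which adapts a notion of \citet{suk22}. We read their count of sampled arms as starting at the beginning of the interval.

\begin{defn}[Significant Shift]
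Fix $\beta,\kappa_1>0$. An interval $I=[s,t]$ is \textbf{safe} if there is a positive integer $k\le|I|^{\frac\beta{\beta+1}}$ such that
\[
\sum_{r\in I'}\delta_r(n_s+k)\le\kappa_1^{-1}|I'|^{\frac\beta{\beta+1}}\qquad\text{for all intervals }I'\subseteq I .
\]
Set $\tau_0:=1$, and let $\tau_{i+1}$ be the first $t>\tau_i$ for which $[\tau_i,t]$ is not safe. Let $\tilde L$ be the number of shifts $\tau_1,\tau_2,\ldots$ in $[T]$, and put $\tau_{\tilde L+1}:=T+1$.
\end{defn}

An interval may be safe because of a single arm, and that arm may look bad at first. So we can no longer afford to overlook a constant fraction of the good arms. We also do not know how many arms to compare, since this depends on $\beta$ and on the shifts.

\subsection{Regret Upper Bounds}

Algorithm~\ref{alg:elim} tests each arm in groups of every dyadic size, as in the geometric covers of \citet{daniely15}. The tests are interleaved according to their failures, and the algorithm never restarts. Let $T\ge3$ and $\lambda:=\lceil\log(8T^3)\rceil$.

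A \emph{test} on $K$ arms keeps its own scores $h(a)$, initially zero. Arm $a$ is \emph{active} while $h(a)<2\lambda$, and the test ends when no arm is active. In each round given to it, the test draws an active arm $a_t$ with probability $p_t(a)\propto e^{-h(a)}$ and updates
\[
h(a_t)\leftarrow h(a_t)+\frac{X_t}{1+Kp_t(a_t)}.
\]
This is exponential weights with implicit exploration \citep{kocak14,neu15} and elimination. It is a close relative of GREEN-IX \citep{lykouris18}.

\begin{algorithm}[h]
\caption{Multiscale Elimination}\label{alg:elim}
\textbf{Input}: horizon $T$.\\
\For{step $n=1,2,\ldots$}{
Sample arm $n$ and play it once.\\
\For{level $j=0,\ldots,\lfloor\log_2n\rfloor$}{
If $2^j$ divides $n$, start a new level-$j$ test on the arms $n-2^j+1,\ldots,n$.\\
Continue the current level-$j$ test until it has ended or has had $7\lambda$ further failures.
}
}
\end{algorithm}

\begin{thm}\label{thm:interval}
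For every reservoir and adversary, with probability at least $1-1/(4T)$, Algorithm~\ref{alg:elim} satisfies the following for all intervals $I=[s,t]\subseteq[T]$ and all $k\ge1$:
\[
\sum_{r\in I}\delta_r(a_r)\le C\log(T)\Big(k\log T+\sum_{r\in I}\delta_r(n_s+k)\Big).
\]
\end{thm}

\begin{proof}[Proof (Outline)]
Each step has $O(\lambda\log T)$ failures. Within $2^{j+1}$ steps of being sampled, an arm is eliminated from a level-$j$ test. This certifies that its gaps have summed to at least $2^j\lambda/2$. So an arm with small total gap limits the number of steps that can follow it. Appendix~\ref{app:elim} gives the details and proves the corollary below.
\end{proof}

\begin{cor}\label{cor:shifts}
With probability at least $1-1/T$, Algorithm~\ref{alg:elim} satisfies, for all $\beta,\kappa_1>0$ simultaneously,
\[
\R_T\le C\log(T)\big(\log T+\kappa_1^{-1}\big)\sum_{i=0}^{\tilde L}(\tau_{i+1}-\tau_i)^{\frac\beta{\beta+1}}\le C\log(T)\big(\log T+\kappa_1^{-1}\big)(\tilde L+1)^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}},
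\]
and also $\R_T\le C\log^2(T)\cdot T\big(\eps_{\log T}(L_R,V_R)\wedge1\big)$.
\end{cor}

By Fact~\ref{fact:crit}(ii), this gives \eqref{eq:old} with $\log^2T$ in place of $\log^3T$, except that the additive term $T^{\beta/(\beta+1)}$ carries $(\log T)^{2+1/(\beta+1)}$.

\section{Comparing Greedy vs.\ Elimination}

Algorithm~\ref{alg:greedy} has no inputs and is optimal up to constants in terms of $L_R$ and $V_R$, but we prove no bound for it in terms of $\tilde L$. Algorithm~\ref{alg:elim} handles $\tilde L$, at the price of knowing $T$ and losing logarithmic factors. We do not know whether a log-free bound in terms of $\tilde L$ is possible. As in \citet{sukkim25}, all these measures are realized quantities, evaluated along the play of the agent in question.

Both algorithms use the fact that regret is measured against the upper end of the reward range. Unbounded noise, and regret against an unknown top mean below $1$, are not covered.

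\begin{thebibliography}{99}\small
\bibitem[Agrawal and Goyal(2012)]{agrawal12} S.~Agrawal and N.~Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. \emph{COLT}, 2012.
\bibitem[Bayati et~al.(2020)]{bayati20} M.~Bayati, N.~Hamidi, R.~Johari, and K.~Khosravi. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. \emph{NeurIPS}, 2020.
\bibitem[Berry et~al.(1997)]{berry97} D.~A. Berry, R.~W. Chen, A.~Zame, D.~C. Heath, and L.~A. Shepp. Bandit problems with infinitely many arms. \emph{Annals of Statistics}, 25(5):2103--2116, 1997.
\bibitem[Bonald and Prouti\`ere(2013)]{bonald13} T.~Bonald and A.~Prouti\`ere. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. \emph{NeurIPS}, 2013.
\bibitem[Carpentier and Valko(2015)]{carpentier15} A.~Carpentier and M.~Valko. Simple regret for infinitely many armed bandits. \emph{ICML}, 2015.
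\bibitem[Chan and Hu(2018)]{chan18} H.~P. Chan and S.~Hu. Infinite arms bandit: Optimality via confidence bounds. arXiv:1805.11793, 2018.
\bibitem[Daniely et~al.(2015)]{daniely15} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem[David and Shimkin(2014)]{david14} Y.~David and N.~Shimkin. Infinitely many-armed bandits with unknown value distribution. \emph{ECML PKDD}, 2014.
\bibitem[David and Shimkin(2015)]{david15} Y.~David and N.~Shimkin. Refined algorithms for infinitely many-armed bandits with deterministic rewards. \emph{ECML PKDD}, 2015.
\bibitem[de~Heide et~al.(2021)]{deheide21} R.~de~Heide, J.~Cheshire, P.~M\'enard, and A.~Carpentier. Bandits with many optimal arms. \emph{NeurIPS}, 2021.
\bibitem[Ji et~al.(2026)]{ji26} K.~Ji, Q.~Di, Q.~Zhao, H.~Zhao, and Q.~Gu. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026.
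\bibitem[Kaas and Buhrman(1980)]{kaas80} R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34(1):13--18, 1980.
\bibitem[Kim et~al.(2022)]{kim22} J.~Kim, M.~Vojnovi\'c, and S.-Y. Yun. Rotting infinitely many-armed bandits. \emph{ICML}, 2022.
\bibitem[Kim et~al.(2024)]{kim24} J.~Kim, M.~Vojnovi\'c, and S.-Y. Yun. An adaptive approach for infinitely many-armed bandits under generalized rotting constraints. \emph{NeurIPS}, 2024.
\bibitem[Koc\'ak et~al.(2014)]{kocak14} T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{NeurIPS}, 2014.
\bibitem[Lykouris et~al.(2018)]{lykouris18} T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Small-loss bounds for online learning with partial information. \emph{COLT}, 2018.
\bibitem[Neu(2015)]{neu15} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
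\bibitem[Overman and Bayati(2026)]{overman26} W.~Overman and M.~Bayati. Annealed softmax greedy in many-armed Bayesian bandits. arXiv:2605.31034, 2026.
\bibitem[Roy et~al.(2017)]{roy17} U.~Roy, A.~Thirumalai, and J.~Zurier. Online multi-armed bandit. arXiv:1707.04987, 2017.
\bibitem[Suk and Kim(2025)]{sukkim25} J.~Suk and J.~Kim. Tracking most significant shifts in infinite-armed bandits. arXiv:2502.00108, 2025.
\bibitem[Suk and Kpotufe(2022)]{suk22} J.~Suk and S.~Kpotufe. Tracking most significant arm switches in bandits. \emph{COLT}, 2022.
\bibitem[Wang et~al.(2008)]{wang08} Y.~Wang, J.-Y. Audibert, and R.~Munos. Algorithms for infinitely many-armed bandits. \emph{NeurIPS}, 2008.
\bibitem[Zhu and Nowak(2020)]{zhu20} Y.~Zhu and R.~Nowak. On regret with multiple best arms. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

We use the following standard consequence of Ville's inequality, which states that a nonnegative supermartingale started at $1$ has supremum at least $e^u$ with probability at most $e^{-u}$.

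\begin{lemma}\label{lem:conc}
Let $Z_t\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $z_t:=\E[Z_t\mid\mathcal F_{t-1}]$. For $\eta\in\mathbb R$, define
\[
W_\eta:=\sup_{n\ge0}\sum_{t\le n}\big(\eta Z_t-(e^\eta-1)z_t\big)\ge0.
\]
Then $\P(W_\eta\ge u)\le e^{-u}$ for all $u>0$, and hence $\E W_\eta\le1$. Moreover, for all $n$,
\begin{align}
\textstyle\sum_{t\le n}z_t&\le\textstyle1.6\big(\sum_{t\le n}Z_t+W_{-1}\big),\label{eq:low}\\
\textstyle\sum_{t\le n}Z_t&\le\textstyle2\sum_{t\le n}z_t+W_1.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
By convexity, $\E[e^{\eta Z_t}\mid\mathcal F_{t-1}]\le1+(e^\eta-1)z_t\le\exp((e^\eta-1)z_t)$. So the exponentials of the partial sums form a supermartingale, and Ville's inequality applies. The two displays follow from $(1-1/e)^{-1}<1.6$ and $e-1<2$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:crit}]
Monotonicity and the bound $u/T$ are immediate from \eqref{eq:crit}. The function $g(x):=TxF(x)$ satisfies $g(bx)\ge bg(x)$ for $b\ge1$ and $g(x+y)\ge g(x)+g(y)$, which gives (i).

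For (ii), put $\eps:=2\Psi_u^{\kappa_1}(L,V)/T$. We may assume $\eps\le1$. Then $g(\eps)\ge\kappa_1T\eps^{\beta+1}$, which is at least $2u$ and at least $2(L\wedge V/\eps)$. So $\eps_u(L,V)\le\eps$.

For (iii), note that $\kappa_2\ge F(1)=1$, so $F(x)\le\kappa_2x^\beta$ for all $x>0$. Thus $\eps:=\eps_u(L,V)$ satisfies $\kappa_2T\eps^{\beta+1}\ge u+(L\wedge V/\eps)$. It follows that $T\eps$ is at least each of the two summands of $\Psi_u^{\kappa_2}(L,V)$.
\end{proof}

\section{Lower Bound Analysis (Proofs of Theorems~\ref{thm:lower} and~\ref{thm:tail})}\label{app:lower}

In this section $X_t=1-Y_t$. Call arm $a$ \emph{good} if $\delta_0(a)\le\eps$, and let $q:=F(\eps)$. Since $\eps<\med$, we have $q\le1/2$ and $\eps<1$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $m:=\lceil1/\eps\rceil$ and $M:=\lfloor L\wedge V/\eps\rfloor$, so that $1\le m\eps\le2$. The adversary acts on the first $M$ good arms to receive $m$ pulls. Right after the $m$-th pull of such an arm, it sets the gap to $\eps$. Thus $L_R\le L$ and $V_R\le V$.

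Let $N_T(a)$ be the number of pulls of $a$ in $T$ rounds. Define
\[
Q_a:=\one\{a\text{ is good}\}\,(N_T(a)\wedge m),\qquad Q:=\sum_aQ_a .
\]

\paragraph*{$\bullet$ Early Pulls of Good Arms are Paid for by Failures.}
Let $\xi_{a,i}$ be i.i.d.\ uniform on $(0,1)$, and let the $i$-th pull of $a$ fail when $\xi_{a,i}$ is at most its current gap. Fix $a$. Consider the hypothetical play in which $a$ never fails and all other randomness is unchanged, stopped after round $T$ or at the $m$-th pull of $a$. Let $D_a\le m$ be the number of pulls of $a$ in this play. The adversary does not consult $\delta_0(a)$ before that pull, so $D_a$ is independent of $(\delta_0(a),\xi_{a,1},\xi_{a,2},\ldots)$.

Let $A_a$ be the event that $\xi_{a,i}\le\delta_0(a)$ for some $i\le D_a$. The real and hypothetical plays agree until the first such pull. So on $A_a$, arm $a$ really fails by round $T$, and off $A_a$ we have $N_T(a)\wedge m=D_a$. Next,
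\[
\P(A_a\mid D_a,\delta_0(a))=1-(1-\delta_0(a))^{D_a}.
\]
This is at most $\eps D_a$ if $a$ is good. Otherwise it is at least $1-e^{-D_a/m}\ge(1-1/e)D_a/m$. Using $N_T(a)\wedge m\le D_a+m\one_{A_a}$, we get
\[
\E Q_a\le q(1+m\eps)\,\E D_a\le3q\,\E D_a,\qquad \P(A_a)\ge\frac{(1-q)\,\E D_a}{1.6\,m}\ge\frac{\E D_a}{3.2\,m}.
\]
Since $\sum_a\P(A_a)\le\E\Lambda_T=\E\R_T$, summing over $a$ gives
\begin{equation}\label{eq:Q}
\E Q\le10\,qm\,\E\R_T .
\end{equation}

\paragraph*{$\bullet$ Few Such Pulls Force Large Regret.}
If $Q<(M+1)m$, then at most $M$ good arms reach $m$ pulls, and the adversary acts on all of them. Every pull not counted by $Q$ then has gap at least $\eps$, so $\R_T\ge\eps(T-Q)$. Hence in all cases
\[
\R_T\ge\eps T\Big(1-\frac Q{\min\{T,(M+1)m\}}\Big).
\]
Taking expectations and using \eqref{eq:Q},
\[
\E\R_T\ge\eps T-10\max\Big\{qm\eps,\ \frac{q\eps T}{M+1}\Big\}\,\E\R_T .
\]
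We have $qm\eps\le1$. Since $\eps<\eps_1(L,V)$, we also have $q\eps T<1+(L\wedge V/\eps)<M+2\le2(M+1)$. So the maximum is at most $2$, and $21\,\E\R_T\ge\eps T$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}

Let $k:=\lfloor\eps T\rfloor\ge1$. Let $\P'$ be the law of the play when the reservoir is conditioned on $\delta_0>\eps$. Under $\P'$, the count $\Lambda_T$ stochastically dominates a $\mathrm{Binomial}(T,\eps)$ variable, whose median is at least $\lfloor\eps T\rfloor$ \citep{kaas80}. So $\P'(\Lambda_T\ge k)\ge1/2$.

Consider an observed history of at most $T$ rounds which ends with the $k$-th failure. Suppose arm $a$ has $f_a$ failures and $s_a$ successes in it. The likelihood ratio of $\P$ to $\P'$ on this history is
\[
\prod_a\frac{\E[\delta_0^{f_a}(1-\delta_0)^{s_a}]}{\E[\delta_0^{f_a}(1-\delta_0)^{s_a}\mid\delta_0>\eps]},
\]
whenever the history has positive probability under $\P'$. Every factor is at least $1-q$. A factor with $f_a=0$ is at least $1$, because $(1-x)^{s_a}$ is nonincreasing in $x$. At most $k$ arms have $f_a>0$. Summing over histories therefore gives $\P(\Lambda_T\ge k)\ge(1-q)^k/2$.

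Lemma~\ref{lem:conc} with $Z_t=X_t$ and $\eta=\log32$ gives
\[
\P(\Lambda_T\ge k,\ \R_T\le k/32)\le(e/32)^k\le8^{-k}\le(1-q)^k/4 .
\]
Thus $\P(\R_T>k/32)\ge(1-q)^k/4$. To conclude, note that $k\ge\eps T/2$, that $1-q\ge4^{-q}$ for $q\le1/2$, and that $qk\le T\eps F(\eps)<u$. \qed

\section{Greedy Algorithm Regret Analysis}\label{app:greedy}

\subsection{Counting Selections}

Selection $n$ is made immediately after failure $2n-1$. So $\lceil\Lambda_T/2\rceil$ selections are made by the end of round $T$. For $\theta>0$, let $n^*(\theta)$ be the last of these at which the chosen arm has index above $\theta$, or $0$ if there is none.

\begin{lemma}\label{lem:count}
We have $\Lambda_T\le2\theta T+2n^*(\theta)$. At selection $n^*(\theta)$, each of the arms $1,\ldots,n^*(\theta)$ has index above $\theta$.
\end{lemma}

\begin{proof}
The second claim holds because the chosen arm minimizes the index. For the first, suppose arm $a$ is chosen with index at most $\theta$ exactly $j\ge1$ times by the end of round $T$. At the last of these times, it has completed its initial run and at least $j-1$ others. So $j\le f(a)\le\theta N(a)$. Summing over arms shows that there are at most $\theta T$ such selections. There are at most $n^*(\theta)$ others.
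\end{proof}

\subsection{Decoupling the Noise from the Adversary}

Let $U_{a,i}$, for $a,i\ge1$, be i.i.d.\ uniform on $(0,1)$, independent of the initial gaps and hidden from both players. Suppose round $t$ belongs to the $i$-th run of arm $a$. Let $\Pi_t$ be the product of $1-\delta_s(a)$ over the earlier rounds $s$ of this run, and set
\begin{equation}\label{eq:couple}
X_t:=\one\big\{U_{a,i}\le1-\Pi_t\,(1-\delta_t(a))\big\}.
\end{equation}
Then draw $Y_t$, with fresh randomness, from its conditional law given $\mathcal H_t$ and $X_t$ in the original model.

The past depends on $U_{a,i}$ only through the event $U_{a,i}>1-\Pi_t$. So, given $\mathcal H_t$, this variable is uniform on $(1-\Pi_t,1)$, and $\P(X_t=1\mid\mathcal H_t)=\delta_t(a)$. By induction on $t$, the play has the correct law.

Call arm $a$ \emph{lucky} if $\delta_0(a)\le\eps$ and $U_{a,1}+\cdots+U_{a,k}\ge k/4$ for all $k\ge1$.

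\begin{lemma}\label{lem:lucky}
Arms are lucky independently, with a common probability of at least $\frac58F(\eps)$. If a lucky arm has index above $8\eps$ at a selection made by the end of round $T$, then it is $\eps$-spoiled by round $T$.
\end{lemma}

\begin{proof}
Independence is clear from the definition. For uniform $U$, we have $\E e^{-8(U-1/4)}\le e^2/8<1$. By Ville's inequality, given $U_{a,1}=x\ge1/4$, the walk $\sum_{i\le k}(U_{a,i}-1/4)$ ever becomes negative with probability at most $e^{-8(x-1/4)}$. Integrating over $x$, it becomes negative with probability at most $1/4+1/8=3/8$.

For the second claim, combine \eqref{eq:couple} with $1-\prod_s(1-\delta_s)\le\sum_s\delta_s$. This shows that the gaps over a completed $i$-th run of $a$ sum to at least $U_{a,i}$. At a selection, the pulls of $a$ form exactly $f(a)$ completed runs. If $a$ is lucky and has index above $8\eps$, the gaps over these $N(a)$ pulls sum to at least $f(a)/4>2\eps N(a)$.
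\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy}}

Let $n^*:=n^*(8\eps)$. By Lemmas~\ref{lem:count} and~\ref{lem:lucky}, at most $S_T(\eps)$ of the first $n^*$ arms are lucky. Apply \eqref{eq:low} to the i.i.d.\ indicators of luck, and write $W$ for the corresponding $W_{-1}$, which does not depend on $T$. The inequality holds for all $n$ at once, so it holds at the random value $n^*$:
\[
\tfrac58F(\eps)\,n^*\le1.6\,(S_T(\eps)+W).
\]
Lemma~\ref{lem:count} now gives, for all $T$,
\[
\Lambda_T\le16\,\eps T+6\,\frac{S_T(\eps)+W}{F(\eps)} .
\]
Taking expectations proves the first bound.

Next, \eqref{eq:low} with $Z_t=X_t$ gives $\R_T\le1.6(\Lambda_T+W')$ for all $T$, where $W'$ is the corresponding $W_{-1}$. With probability at least $1-2e^{-u}$, both $W$ and $W'$ are less than $u$. Since $F(\eps)\le1$, the second bound follows. \qed

\subsection{Proofs of Corollaries~\ref{cor:greedy} and~\ref{cor:minimax}}

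\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
By \eqref{eq:S}, $\E S_T(\eps)\le\E L_R\wedge(\E V_R/\eps)$. Taking $\eps=\eps_1(\E L_R,\E V_R)$ in Theorem~\ref{thm:greedy} gives $\E\R_T\le(16+6)\eps T$.

For the second bound, the critical gap is random, so we use a grid. For $j\ge0$, let
\[
x_j:=2^j\eps_u(0,0),\qquad u_j:=Tx_jF(x_j)\ge2^ju .
\]
Apply Theorem~\ref{thm:greedy} to each pair $(x_j,u_j)$. All these bounds hold except with probability at most $\sum_j2e^{-2^ju}\le3e^{-u}$. Take the least $j$ with $x_j\ge\eps_u(L_R,V_R)$, so that $x_j\le2\eps_u(L_R,V_R)$. By \eqref{eq:S} and \eqref{eq:crit}, $S_T(x_j)\le u_j$. Therefore
\[
\R_T\le26\,x_jT+24\,u_j/F(x_j)=50\,x_jT\le100\,T\eps_u(L_R,V_R).
\]
The bounds in terms of $\Psi$ follow from Fact~\ref{fact:crit}(ii) and $\R_T\le T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bounds follow from Corollary~\ref{cor:greedy} and $\R_T\le T$. For $\mathcal B$, take $u=\log(3T)\le2\log T$ and use Fact~\ref{fact:crit}(i). The lower bound on $\mathcal R$ is Theorem~\ref{thm:lower}.

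Now suppose an agent guarantees $\R_T\le B$ with probability $1-1/T$. Then $\E\R_T\le B+1$, so $21(B+1)\ge T(\eps_1(L,V)\wedge\med)$. Let $v:=\frac12\log T$. For $T\ge100$ we have $v>1$ and $4^{-(v+1)}>1/T$. Theorem~\ref{thm:tail} then gives
\[
64B\ge T(\eps_v(0,0)\wedge\med)>1,
\]
and in particular $B+1\le65B$. Finally, Fact~\ref{fact:crit}(i) gives $\eps_{\log T}(L,V)\le2\eps_v(0,0)+\eps_1(L,V)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:four}}

Let $g_{a,i}:=\inf\{j\ge1:1-(1-\delta_0(a))^j\ge U_{a,i}\}$. This is the length the $i$-th run of $a$ would have if its gap never changed. Call $a$ \emph{steady} if $g_{a,1}+\cdots+g_{a,k}\ge k/\zeta$ for all $k$.

Given $\delta_0(a)=x$, the $g_{a,i}$ are distributed as the waiting times between ones in an i.i.d.\ $\mathrm{Bernoulli}(x)$ sequence. The running averages of that sequence form a reverse martingale. By Doob's maximal inequality, they ever exceed $\zeta$ with probability at most $x/\zeta$. So arms are steady independently, with probability
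\[
p\ge\E\big(1-\delta_0(a)/\zeta\big)_+=\frac1\zeta\int_0^\zeta F(x)\,dx=\frac{L+1}{\zeta T}.
\]

If the gap of $a$ never increases during $[T]$, then by \eqref{eq:couple} its completed $i$-th run has length at least $g_{a,i}$. If $a$ is also steady, its index is at most $\zeta$ at every selection. By Lemma~\ref{lem:count}, at most $L$ of the first $n^*(\zeta)$ arms are steady. So $n^*(\zeta)$ is less than the label of the $(L+1)$-th steady arm, which has mean $(L+1)/p\le\zeta T$. Lemma~\ref{lem:count} gives $\E\R_T=\E\Lambda_T\le4\zeta T$.

For the uniform reservoir, $\zeta=\sqrt{2(L+1)/T}$ when this is at most $1$. Otherwise the stated bound exceeds $T$. \qed

\section{Elimination Algorithm Regret Analysis}\label{app:elim}

Let $J:=\lfloor\log_2T\rfloor+1\le T$. At most $J$ levels are used in $T$ rounds, and each test has $K\le T$ arms. Each step contains at most $1+7\lambda J\le8\lambda J$ failures.

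\subsection{Analysis of a Single Test}

\begin{lemma}\label{lem:cost}
A test on $K$ arms which has not ended has had fewer than $7K\lambda$ failures. Consequently, a level-$j$ test started in step $n$ has ended by the time step $n+2^j-1$ is complete.
\end{lemma}

\begin{proof}
At a failure, write $p:=p_t(a_t)$ and $z:=1/(1+Kp)$, so that $1=z+Kpz$. The number of failures is therefore $\sum z+K\sum pz$, where the sums run over failures. Each score stays below $2\lambda+1$, so $\sum z\le K(2\lambda+1)$.

Let $\Phi$ be the sum of $e^{-h(a)}$ over active arms. A failure multiplies $\Phi$ by at most $1-p(1-e^{-z})\le e^{-pz/2}$, since $z\le1$. Initially $\Phi=K$, and $\Phi>e^{-2\lambda}$ while some arm is active. Thus $\sum pz\le2\log K+4\lambda$. The number of failures is at most $K(6\lambda+2\log K+1)<7K\lambda$.

The last claim holds because $2^j$ steps allow the test $7\cdot2^j\lambda$ failures.
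\end{proof}

\begin{lemma}\label{lem:cert}
With probability at least $1-1/(8T)$, the following holds throughout $[T]$. Whenever a test on $K$ arms has eliminated arm $a$, the sum of $\delta_t(a)$ over the rounds played so far by that test is at least $K\lambda/2$.
\end{lemma}

\begin{proof}
Fix an arm $a\le T$ and a level $j<J$. These determine at most one test, with $K=2^j$. Let $Z_t\in[0,1]$ be the increase of $h(a)$ in this test at round $t$. Condition on everything before the agent's draw at round $t$. If the round belongs to the test and $a$ is active, then
\[
z_t=\frac{p_t(a)\,\delta_t(a)}{1+Kp_t(a)}\le\frac{\delta_t(a)}K ,
\]
and otherwise $z_t=0$. If $W_1<\lambda$, then \eqref{eq:up} shows that $h(a)\ge2\lambda$ forces $\sum_tz_t\ge\lambda/2$. A union bound over $(a,j)$ costs $TJe^{-\lambda}\le1/(8T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interval}}

Apply \eqref{eq:low} to the failures from each starting round $s\le T$. With probability at least $1-Te^{-\lambda}\ge1-1/(8T)$,
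\begin{equation}\label{eq:int}
\sum_{r\in I}\delta_r(a_r)\le1.6\Big(\sum_{r\in I}X_r+\lambda\Big)\qquad\text{for all intervals }I\subseteq[T].
\end{equation}
Assume this and the event of Lemma~\ref{lem:cert}. Fix $I=[s,t]$ and $k$, and put $a:=n_s+k$ and $G:=\sum_{r\in I}\delta_r(a)$.

\paragraph*{$\bullet$ Bounding the Number of Steps.}
Every step that meets $I$ has number at least $n_s$. So at most $k$ of them have number below $a$. Let $d$ be the number of the remaining ones, and suppose $d\ge2$. Then steps $a,\ldots,a+d-2$ lie entirely within $I$.

Choose $j$ with $2^{j+1}\le d<2^{j+2}$. The level-$j$ test containing $a$ starts in step $2^j\lceil a/2^j\rceil$, which lies between $a$ and $a+2^j-1$. By Lemma~\ref{lem:cost}, it has ended once step $a+2^{j+1}-2\le a+d-2$ is complete. So all its rounds lie in $I$, and it eliminates $a$. Lemma~\ref{lem:cert} gives $G\ge2^j\lambda/2>d\lambda/8$. Thus in all cases $d\le1+8G/\lambda$.

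\paragraph*{$\bullet$ Converting Steps to Regret.}
The number of failures in $I$ is at most
\[
8\lambda J\,(k+1+8G/\lambda)\le16\lambda Jk+64JG .
\]
By \eqref{eq:int}, the regret on $I$ is at most $28\lambda Jk+103JG$. Both $\lambda$ and $J$ are $O(\log T)$. \qed

\subsection{Proof of Corollary~\ref{cor:shifts}}

Work on the event of Theorem~\ref{thm:interval}, which does not involve $\beta$ or $\kappa_1$.

\paragraph*{$\bullet$ Bound in Terms of Significant Shifts.}
Each phase $I=[\tau_i,\tau_{i+1})$ is either a single round or safe. A single round has regret at most $1$. On a safe phase, apply Theorem~\ref{thm:interval} with the $k$ that witnesses safety. This bounds the regret on $I$ by $C\log(T)(\log T+\kappa_1^{-1})|I|^{\beta/(\beta+1)}$. Summing over phases gives the first inequality, and Jensen's inequality gives the second.

\paragraph*{$\bullet$ Bound in Terms of $L_R$ and $V_R$.}
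For each of the $J$ powers of two $x\in[1/T,1]$, apply \eqref{eq:low} to the indicators $\one\{\delta_0(a)\le x\}$. Except with probability $Je^{-\lambda}\le1/(8T)$, for all such $x$ and all $n$,
\begin{equation}\label{eq:good}
nF(x)\le1.6\big(\#\{a\le n:\delta_0(a)\le x\}+\lambda\big).
\end{equation}

Let $\eps:=\eps_\lambda(L_R,V_R)\ge1/T$. By Fact~\ref{fact:crit}(i), $\eps\le C\eps_{\log T}(L_R,V_R)$. Since $\R_T\le T$, it suffices to show that $\R_T=O(\eps T\log^2T)$ when $\eps\le1$.

Let $x\le1$ be the power of two in $[\eps,2\eps)$. Let $k$ be the first arm with $\delta_0(k)\le x$ whose gap stays at most $2x$ throughout $[T]$. It exists almost surely, because $F(x)>0$ and unsampled arms do not change. Each earlier arm with initial gap at most $x$ has rotted by more than $x$, so there are at most $L_R\wedge(V_R/x)$ of them. By \eqref{eq:good} and \eqref{eq:crit},
\[
(k-1)F(x)\le1.6\big((L_R\wedge V_R/x)+\lambda\big)\le1.6\,TxF(x).
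\]
Hence $k\le3xT$. Theorem~\ref{thm:interval} with $I=[T]$ now gives $\R_T\le C\log(T)\,(3xT\log T+2xT)$, as required. The total probability of the excluded events is at most $3/(8T)$. \qed

\end{document}
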